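# A Short Proof of the Robustness of Penalty-Based Aggregation in Crowdsourced Labeling Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the worst-case guarantee of Jagabathula, Subramanian, and Venkataraman for aggregating binary labels in the presence of $k$ colluding adversaries. Let $d_1 \ge d_2 \ge \cdots$ be the degrees of the honest workers in an optimal semi-matching of their assignment graph. Their theorem says that the adversaries can affect $\frac12\sum_{i<k} d_i$ tasks, and can never affect more than $\sum_{i\le 2k} d_i$. The upper bound drops to $\sum_{i\le k} d_i$ if at most one adversary gives any correct responses. We prove the theorem from first principles, using one exchange argument and one weighted count. The proof does not distinguish between kinds of strategy. It therefore gives the bound $\sum_{i\le k} d_i$ for all strategies, as those authors conjectured.

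**Keywords:** Crowdsourcing, Adversary, Semi-matching, Double counting

## 1. Introduction

Crowdsourcing platforms compensate for unreliable workers by collecting several labels for each task. Redundancy alone offers little protection when some workers collude, observe the labels of the others, and choose which tasks to attack. For this setting, Jagabathula, Subramanian, and Venkataraman (2016), henceforth JSV, proposed *penalty-based aggregation*. The algorithm spreads penalties for disagreements across the workers as evenly as possible. It then settles each disputed task in favor of the less penalized of two representatives.

Their main guarantee for this algorithm, Theorem 15, bounds the damage that $k$ adversaries can cause on an arbitrary assignment graph. (All numbering and comparisons refer to the 2016 version of their paper.) The upper bound is the hard part. By answering some tasks correctly, adversaries can displace honest workers as representatives, so a task may end up being decided between two adversaries. JSV count such tasks separately, which is why their general bound has $2k$ terms. We show that a suitable weighting counts all affected tasks at once.

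### 1.1 Main contributions

**A simpler proof.** The original proof of the upper bound first normalizes the adversary strategy. It then treats three cases, according to whether no adversary, one adversary, or several give correct responses. It relies on:

- a decomposition of bipartite graphs into "degenerate" and "growth" parts (Lemma 20);
- a comparison of degree sequences along the run of a semi-matching algorithm (Lemma 21);
- the optimality of a restricted semi-matching (Lemma 22);
- a charging argument based on Hall's theorem (Lemma 23).

Our proof uses none of these steps and invokes no outside result. It consists of a short lemma followed by three inequalities.

**A stronger bound.** The same argument proves the conjecture stated after Theorem 15 of JSV: the sum of the $k$ largest degrees bounds the number of affected tasks under every strategy. This bound is attained for every degree sequence.

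### 1.2 Related Work

**Adversarial crowdsourcing.** The closest work is JSV, which extends Jagabathula et al. (2014). The model, the algorithm, and the attack behind the lower bound are theirs, and we reproduce that attack for completeness. We know of no proof of their upper bound by other authors. Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) also allow arbitrary adversaries, but they analyze different algorithms, which estimate worker reliabilities.

**Optimal semi-matchings.** Harvey et al. (2003) characterized optimal semi-matchings by the absence of cost-reducing paths. Our Lemma 2 is a known consequence of the easy direction of that characterization. The same reachability construction appears in Konrad and Rosén (2013, proof of Lemma 3), and such sets are the tight top sets of Frank and Murota (2020).

**Counting techniques.** Weighting by reciprocal degrees is a folklore double-counting device. Writing a sum of $k$ largest terms by means of a threshold is also standard; see Ogryczak and Tamir (2003). What is new here is the combination of these tools to count affected tasks.

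## 2. Setup

Each task $t$ in a finite set $\mathcal T$ has a true label $y_t\in\{-1,+1\}$. The workers form a disjoint union $W=H\cup A$ of *honest* workers and $k=|A|\ge1$ *adversaries*.

**Worker model.** A bipartite graph $\mathcal B_H$ between $H$ and $\mathcal T$ records which tasks each honest worker labels. Honest labels are always correct. Every task has at least one honest label, as is needed for $\mathcal B_H$ to have a semi-matching. The adversaries know the honest responses and the algorithm. Each may give any labels to any subset of the tasks. A task is *affected* if the algorithm outputs the wrong label for it.

**Semi-matchings.** In a bipartite graph between workers and items, a *semi-matching* $M$ assigns every item to an adjacent worker, its *holder*. The *degree* $\deg_M(w)$ is the number of items that $w$ holds. We call $M$ *optimal* if it minimizes the cost

$$\sum_{w}\bigl(1+2+\cdots+\deg_M(w)\bigr).$$

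Let $f:\mathcal T\to H$ be an optimal semi-matching on $\mathcal B_H$. Number the honest workers $h_1,h_2,\dots$ so that the degrees $d_i=|f^{-1}(h_i)|$ are nonincreasing, and put $d_i=0$ for $i>|H|$. This sequence does not depend on the choice of $f$ (Appendix B.1).

## 3. Reputation Algorithm

The *conflict set* $\mathcal T_{cs}$ consists of the tasks that receive both labels. Every other task is given its unanimous label, which is correct because it includes an honest response. The conflict tasks are decided as follows.

**Algorithm 1** PENALTY-BASED AGGREGATION (JSV, Algorithm 3)

1. Make two copies $t^+$ and $t^-$ of each $t\in\mathcal T_{cs}$. Form a graph $\mathcal B^{cs}$ by joining $t^+$ to the workers who labeled $t$ as $+1$, and $t^-$ to those who labeled it $-1$.
2. Compute an optimal semi-matching $M$ on $\mathcal B^{cs}$.
3. For each $t\in\mathcal T_{cs}$, output the sign of the copy whose holder has the smaller degree in $M$. If the degrees are equal, toss a fair coin.

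We call the copy with sign $y_t$ the *true copy* of $t$, and the other the *false copy*. Honest workers are adjacent only to true copies.

## 4. Theoretical Results

The lower bound is read with two conventions that are implicit in the proof of JSV. First, tasks decided by a coin are counted in expectation. Second, the algorithm chooses consistently among optimal semi-matchings. That is, whenever $\mathcal B_H$ (placed on the true copies) occurs in $\mathcal B^{cs}$ disconnected from the rest, the algorithm returns the same semi-matching on it, which we take as $f$. Any solver that treats each connected component by a fixed deterministic rule behaves in this way. Without some such convention, the lower bound in JSV's theorem is false (Appendix B.2). The upper bound needs neither convention.

**Theorem 1 (Penalty-based aggregation against $k$ adversaries)** *For every graph $\mathcal B_H$ and every true labeling, Algorithm 1 has the following properties.*

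1. *Some adversary strategy affects at least $\frac12\sum_{i=1}^{k-1}d_i$ tasks in expectation.*
2. *Every adversary strategy affects at most $\sum_{i=1}^{k}d_i$ tasks, whichever optimal semi-matching is computed and however the coins fall.*

Part 1 is part 1 of Theorem 15 in JSV. Part 2 contains their part 2(a), which is the same bound when at most one adversary gives correct responses. It also contains their part 2(b), the general bound $\sum_{i=1}^{2k}d_i$.

The proof is in Appendix A, and its idea is as follows. Put $\lambda=d_k$, and give each conflict task a weight equal to $\lambda$ divided by the degree of the holder of its true copy. An adversary can win a task only against a worker of equal or larger degree, so each adversary wins total weight at most $\lambda$. Weights fall short of $1$ only at workers of degree above $\lambda$. Because $M$ is optimal, the total shortfall is at most the total excess of the $d_i$ over $\lambda$. Adding the two contributions gives $k\lambda+\sum_{i\le k}(d_i-\lambda)$.

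**Tightness.** Let $\mathcal B_H$ consist of disjoint stars, with $h_i$ labeling $d_i$ tasks. For $i\le k$, let the $i$th adversary mislabel exactly the tasks of $h_i$. Then $\sum_{i\le k}d_i$ tasks are decided by coins, and all of them can be lost. So part 2 cannot be improved for any degree sequence.

**Comparison with other aggregation rules.** Suppose that the honest degrees are distinct and $k\ge2$. JSV (Section 4.2.2) show that any rule that ignores worker and task identities can then be forced to err on $\frac12\sum_{i<k}d_i$ tasks. Their estimates place Algorithm 1 within a factor $6$ of this limit. Since $d_k\le\frac1{k-1}\sum_{i<k}d_i$, Theorem 1 improves the factor to $2k/(k-1)$.

## 5. Conclusions

The robustness of penalty-based aggregation follows from a single weighted count. The count also shows that correct responses do not let the adversaries exceed the bound known for adversaries who always lie. Like the original theorem, our result assumes that honest workers make no mistakes. It would be interesting to find equally sharp bounds when they are noisy.

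## References

András Frank and Kazuo Murota. Decreasing minimization on M-convex sets: Background and structures. *arXiv:2007.09616*, 2020.

Nicholas J. A. Harvey, Richard E. Ladner, László Lovász, and Tami Tamir. Semi-matchings for bipartite graphs and load balancing. In *Algorithms and Data Structures*, pages 294–306. Springer, 2003.

Srikanth Jagabathula, Lakshminarayanan Subramanian, and Ashwin Venkataraman. Reputation-based worker filtering in crowdsourcing. In *Advances in Neural Information Processing Systems*, pages 2492–2500, 2014.

Srikanth Jagabathula, Lakshminarayanan Subramanian, and Ashwin Venkataraman. Identifying unreliable and adversarial workers in crowdsourced labeling tasks. Manuscript, 58 pages, 2016. Journal version in *Journal of Machine Learning Research*, 18(93):1–67, 2017.

Matthäus Kleindessner and Pranjal Awasthi. Crowdsourcing with arbitrary adversaries. In *International Conference on Machine Learning*, 2018.

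Christian Konrad and Adi Rosén. Approximating semi-matchings in streaming and in two-party communication. *arXiv:1304.6906*, 2013.

Qianqian Ma and Alex Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *Advances in Neural Information Processing Systems*, 2020.

Włodzimierz Ogryczak and Arie Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85(3):117–122, 2003.

## Appendix A. Proof of Theorem 1

The upper bound uses the optimality of $M$ only through the following lemma.

**Lemma 2** *Given an optimal semi-matching and an integer $\lambda\ge0$, there is a set $X$ of workers such that:*

*(i) workers in $X$ have degree at least $\lambda$, and workers outside $X$ have degree at most $\lambda$;*

*(ii) if an item is held by a worker in $X$, then all workers adjacent to that item are in $X$.*

**Proof** Draw an arc $u\to v$ whenever $u$ holds an item adjacent to $v$. Let $X$ consist of the workers of degree greater than $\lambda$ and all workers reachable from them. Then (ii) and the second half of (i) hold by construction.

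Suppose that some $v\in X$ has $\deg(v)\le\lambda-1$. Take a simple path to $v$ from a worker $u$ with $\deg(u)\ge\lambda+1$, and pass one item along each arc. Only the degrees of $u$ and $v$ change, so the cost changes by $\deg(v)+1-\deg(u)<0$. This contradicts optimality. ∎

### Part 1. Lower bound on the number of affected tasks

We use the strategy of JSV. For each $i<k$, adversary $a_i$ mislabels the $d_i$ tasks that $f$ assigns to $h_i$ (none if $i>|H|$). Adversary $a_k$ mislabels all remaining tasks. The adversaries give no other responses.

Every task is now a conflict task. The graph $\mathcal B^{cs}$ is the disjoint union of $\mathcal B_H$, on the true copies, and a graph in which each false copy has exactly one neighbor. Thus $M$ equals $f$ on the first part and is forced on the second. For $i<k$, the two copies of each task in $f^{-1}(h_i)$ are held by $h_i$ and $a_i$, both of degree $d_i$. Each of these $\sum_{i<k}d_i$ tasks is therefore affected with probability $\frac12$. ∎

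### Part 2. Upper bound on the number of affected tasks

Fix any strategy and any optimal semi-matching $M$ on $\mathcal B^{cs}$, and write $\deg=\deg_M$. For $t\in\mathcal T_{cs}$, let $p(t)$ be the holder of its true copy and $q(t)\in A$ the holder of its false copy. Every affected task lies in

$$S=\{t\in\mathcal T_{cs}:\ \deg q(t)\le\deg p(t)\}.$$

Take $X$ from Lemma 2 with $\lambda=d_k$, and define

$$R=\{t\in\mathcal T_{cs}:\ p(t)\in X\},\qquad I=\{i:\ h_i\in X\}.$$

Give each conflict task the weight $c(t)=\lambda/\deg p(t)$, and write $c(Y)=\sum_{t\in Y}c(t)$.

First, an adversary $a$ equals $q(t)$ for at most $\deg(a)$ tasks. Hence

$$c(S)\ \le\ \sum_{t\in S}\frac{\lambda}{\deg q(t)}\ \le\ k\lambda. \tag{1}$$

Second, by (i), the quantity $1-c(t)$ is nonnegative on $R$ and nonpositive on $\mathcal T_{cs}\setminus R$. Its sum over $S$ is therefore at most its sum over $R$:

$$|S|-c(S)\ \le\ |R|-c(R). \tag{2}$$

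Third, if $t\in R$, then the honest worker $f(t)$ is adjacent to the true copy of $t$, so $f(t)\in X$ by (ii). Hence $|R|\le\sum_{i\in I}d_i$. Moreover, each $h_i$ with $i\in I$ holds only true copies. The corresponding $\deg(h_i)$ tasks lie in $R$ and have total weight $\lambda$. (If $\deg(h_i)=0$, this remains true, since (i) then forces $\lambda=0$.) Hence $c(R)\ge\lambda|I|$, and

$$|R|-c(R)\ \le\ \sum_{i\in I}(d_i-\lambda). \tag{3}$$

Finally, $d_i-\lambda$ is nonnegative for $i\le k$ and nonpositive for $i>k$. Combining (1), (2), and (3) gives

$$|S|\ \le\ k\lambda+\sum_{i\in I}(d_i-\lambda)\ \le\ k\lambda+\sum_{i=1}^{k}(d_i-\lambda)\ =\ \sum_{i=1}^{k}d_i. \qquad ∎$$

## Appendix B. Remarks on the statement

Neither remark is used in Appendix A.

### B.1 The degree sequence is well defined

This known fact (JSV, Lemma 24) also follows from Lemma 2. Let $M$ and $N$ be optimal semi-matchings on the same graph, and let $X$ be the set given by the lemma for $M$ and an integer $\lambda\ge0$. By (ii), each item held in $X$ under $M$ is also held in $X$ under $N$. Writing $x_+=\max(x,0)$ and using (i), we get

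$$\sum_w(\deg_M(w)-\lambda)_+=\sum_{w\in X}(\deg_M(w)-\lambda)\le\sum_{w\in X}(\deg_N(w)-\lambda)\le\sum_w(\deg_N(w)-\lambda)_+ .$$

By symmetry, the two ends are equal. Subtracting the equality for $\lambda+1$ from the one for $\lambda$ shows that $M$ and $N$ have equally many workers of degree greater than $\lambda$. As $\lambda$ is arbitrary, their sorted degree sequences agree.

### B.2 The lower bound needs a consistent choice of semi-matching

Let $k=3$, and let each of $10$ honest workers label all of $12$ tasks. Then $d_1=d_2=2$, so the lower bound equals $2$. We show that every strategy admits an optimal $M$ under which at most $3/2$ tasks are affected in expectation.

Choose an optimal $M$ in which the adversaries hold as few true copies as possible. With $p$ and $q$ as in Appendix A, call a conflict task $t$ *heavy* if $\deg p(t)\ge2$. An honest worker $h$ of minimum degree has $\deg(h)\le1$. If $t$ is heavy, moving its true copy to $h$ changes the cost by $\deg(h)+1-\deg p(t)\le0$. The choice of $M$ then forces $\deg(h)=1$, $\deg p(t)=2$, and $p(t)\in H$.

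So if heavy tasks exist, the honest workers hold at least $10$ true copies, and at most $4$ tasks are heavy. At most $6$ tasks satisfy $\deg q(t)\le2$. We can therefore permute the true copies held by honest workers, preserving all degrees, so that none of these tasks is heavy.

A task can now be affected only if both of its holders have degree $1$. There are at most three such tasks, one per adversary, and each is decided by a fair coin.
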